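# Convergence of a Safeguarded Reduced SQP Method from Nearly Feasible Points for the Dirichlet Boundary Control of Navier–Stokes Flow at Arbitrary Viscosity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safeguarded reduced SQP–BFGS method is studied for the Dirichlet boundary control of steady Navier–Stokes flow in a Lipschitz domain of dimension $N=2,3$. The objective is a nonnegative polynomial in the velocity plus an $H^1$ control cost, and the flux through each boundary component is zero. For every viscosity and every sufficiently nearly feasible starting point, the iterates converge strongly to a Karush–Kuhn–Tucker (KKT) point. No smallness condition, second order condition or assumption on the quasi–Newton operators is needed. If the limit satisfies the second order sufficient condition, convergence is one-step q–superlinear and the $k$th error is at most $(c/k)^{k/(N-1)}$. The analysis rests on unique continuation for the adjoint equation with an $H^1$ velocity, which shows that the linearized constraints are surjective at every point.

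**Keywords:** Optimal flow control, Navier–Stokes equations, sequential quadratic programming, BFGS update, unique continuation.

## 1 Introduction

We consider the optimal control problem

$$\min\ j(u)+\frac\alpha2\|g\|_{H^1(\Gamma)}^2\tag1$$

subject to

$$-\nu\Delta u+(u\cdot\nabla)u+\nabla p=f,\qquad \operatorname{div}u=0\qquad\text{in }\Omega,\tag2$$

$$u=\mathbf b\ \text{ on }\Gamma\setminus\Gamma_c,\qquad u=\mathbf b+g\ \text{ on }\Gamma_c .\tag3$$

Here $\Omega\subset\mathbb R^N$, $N=2,3$, is a bounded connected Lipschitz domain with boundary $\Gamma$, and $\Gamma_c\subset\Gamma$ is nonempty and relatively open. The data $\nu,\alpha>0$, $f\in H^{-1}(\Omega)$ and $\mathbf b\in H^{1/2}(\Gamma)$ may have any size. Controls have zero flux, and we assume that

$$\int_{\Gamma_i}\mathbf b\cdot n=0\ \text{ for each component }\Gamma_i\text{ of }\Gamma,\qquad \Gamma_c\text{ lies in one component.}\tag4$$

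For connected $\Gamma$ this is just compatibility with incompressibility. The functional $j\ge0$ is a continuous polynomial on $H^1(\Omega)$. Examples are $\frac12\|Zu-u_d\|_{L^m(D)}^m$ with $Z$ bounded and linear and $m$ even. They include the usual objectives for flow matching, flow separation and vorticity reduction.

Heinkenschloss [12] formulated a reduced sequential quadratic programming (SQP) method with BFGS updates for this problem. Using the theory of Kupfer [18], he obtained local convergence to a minimizer [12, Thm. 4.1] under four hypotheses:

- the optimal velocity $u_*$ satisfies, with a Sobolev constant $\kappa$,
$$\kappa^2\|\nabla u_*\|_{L^2}<\nu;\tag5$$
- the second order sufficient condition holds;
- the starting point is close to the minimizer;
- the starting operator is close to the reduced Hessian.

If the error in the starting operator is also compact, the convergence is two-step q–superlinear.

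Later work treats, for instance, globalization [14] and local quadratic convergence [6] for time-dependent planar flow, where the control determines the state. Steady flow at small viscosity lacks this property, and the linearized state equation can be singular. General globalization theories in Hilbert space, such as [13], assume uniformly surjective linearized constraints and bounded Hessian approximations, and yield stationarity along a subsequence. Convergence of all iterates is known for certain SQP methods on finite dimensional tame programs [2]. The explicit error bounds for classical BFGS in [16], [22] have the form $(c/k)^{k/2}$ and involve the dimension or the Frobenius norm of the initial error. The faster rates in [17] use specially computed update directions and depend on the dimension.

Our main result, Theorem 4.1, gives convergence without any of the four hypotheses. The starting point may be any sufficiently accurate solution of (2), (3), for any control. The second order condition is needed only for fast convergence, which becomes one-step q–superlinear with the bound $(c/k)^{k/(N-1)}$. For $L^2$ tracking with a generic target, an additional curvature test makes that condition automatic (Corollary 4.2). The algorithm of [12] has to be modified for this, since it is undefined where the linearized state equation is singular. Also, [12] admits objectives that are only twice Lipschitz differentiable.

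To replace (5) we prove that the derivative of the constraint with respect to state and control together is always onto. Surjectivity at optimal solutions was studied in [11]. We need it uniformly at infeasible iterates, which are only in $H^1$. The unique continuation theorems of Fabre and Lebeau [7] and Regbaoui [21] concern drifts that are bounded or have a point singularity, so we prove one that covers $H^1$ velocities.

Section 2 states and analyzes the method for an abstract problem. Section 3 verifies the abstract assumptions for (1)–(3), and §4 contains the main theorem.

## 2 Solution of Equality Constrained Problems by a Safeguarded SQP Method

Let $X,Y$ be real Hilbert spaces, $J:X\to\mathbb R$ and $C:X\to Y$. Consider

$$\min J(x)\quad\text{s.t.}\quad C(x)=0,\tag6$$

with Lagrangian $L(x,\lambda)=J(x)+\langle\lambda,C(x)\rangle$. We assume the following.

**(A1)** $J\ge0$ is a continuous polynomial, and $C(x+d)=C(x)+C'(x)d+Q(d,d)$ with $Q$ bounded and bilinear.

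**(A2)** Every $C'(x)$ is onto, and $R(x)=C'(x)^*(C'(x)C'(x)^*)^{-1}$ is bounded on bounded sets.

The orthogonal projection onto $\ker C'(x)$, the multiplier estimate and the reduced gradient are

$$P=I-RC',\qquad \lambda=-R^*\nabla J,\qquad r=P\nabla J=\nabla_xL(x,\lambda(x)).\tag7$$

They are Lipschitz on bounded sets. A *KKT point* is a point $x_*$ with $C(x_*)=0$ and $r(x_*)=0$. By (A2), every local minimizer is one. Subscripts $*$ and $k$ denote evaluation at $x_*$ and $x_k$. At a KKT point we set

$$T=\ker C'_*,\qquad H=P_*\nabla_{xx}L(x_*,\lambda_*)|_T.$$

The *second order sufficient condition* says that the reduced Hessian $H$ is coercive. The remaining assumptions are these.

**(A3)** The sets $\{x: J(x)\le M,\ \|C(x)\|\le M\}$ are bounded.

**(A4)** Every bounded sequence with $C_k\to0$ and $r_k\to0$ has a convergent subsequence.

**(A5)** For some $\beta>0$ and at every KKT point, $H-I$ is compact and its $i$th singular value is $O(i^{-\beta})$.

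The method below combines known devices. The reduced gradient is evaluated after the normal step, as in [4]. The merit function $\phi_\rho=J+\rho\|C\|$ is decreased along a corrected arc, as in [20]. The return to the starting point in step 3 is adapted from [19]. In addition, step 2 checks the conditioning of the inverse Hessian approximation $A_k$ against a logarithmically growing threshold. We write $(v\otimes w)h=\langle w,h\rangle v$.

**Algorithm 2.1 (Safeguarded Reduced SQP–BFGS Method)**

*Initialization:* Choose $x_0\in X$. Set $A_0=I$ and $\rho=0$.

*Iteration $k$:*

1. Compute $n_k=-R_kC_k$ and $z_k=P_k\nabla_xL(x_k+n_k,\lambda_k)$. Set $\chi_k=(\|z_k\|^2+\|C_k\|)^{1/2}$ and $\mu_k=2+|\log\chi_k|$, with $\mu_k=2$ if $\chi_k=0$.

2. If $\|z_k\|^2+\|A_kz_k\|^2>\mu_k\langle A_kz_k,z_k\rangle$, *reset* $A_k=I$. Compute
$$t_k=-P_kA_kz_k,\quad d_k=n_k+t_k,\quad q_k=-R_kQ(d_k,d_k),\quad \Delta_k=\langle A_kz_k,z_k\rangle+\|C_k\|.$$

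3. Let $\bar\rho_k=1+\|\lambda_k\|+\|z_k-r_k\|\,\|t_k\|/\|C_k\|$, where $0/0=0$. If $\rho<\bar\rho_k$, set $\rho=2\bar\rho_k$. If now $\phi_\rho(x_k)>\phi_\rho(x_0)$, *restart*: set $x_{k+1}=x_0$, $A_{k+1}=I$ and end this iteration.

4. Set $x_{k+1}=x_k+\tau_kd_k+\tau_k^2q_k$, with the largest $\tau_k\in\{1,\frac12,\frac14,\dots\}$ for which $\phi_\rho(x_{k+1})\le\phi_\rho(x_k)-\frac14\tau_k\Delta_k$.

5. Compute $y_k=P_k\nabla_xL(x_k+d_k,\lambda_k)-z_k$. If $\langle y_k,t_k\rangle\le0$, set $A_{k+1}=A_k$. Otherwise set
$$A_{k+1}=\Big(I-\frac{t_k\otimes y_k}{\langle y_k,t_k\rangle}\Big)A_k\Big(I-\frac{y_k\otimes t_k}{\langle y_k,t_k\rangle}\Big)+\frac{t_k\otimes t_k}{\langle y_k,t_k\rangle}.$$

Each $A_k$ is self-adjoint and coercive, and $A_k-I$ has rank at most $2k$. Below, $a\lesssim b$ means $a\le cb$ with $c$ independent of $k$.

**Theorem 2.1** *Let (A1)–(A5) hold. For every $x_0$, Algorithm 2.1 is well defined and $\{C_k\}$ is bounded. Moreover:*

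*(a) For each $M>0$ there is $\epsilon>0$ such that $\{x_k\}$ is bounded whenever $J(x_0)\le M$ and $\|C(x_0)\|\le\epsilon$.*

*(b) If $\{x_k\}$ is bounded, it converges to a KKT point $x_*$, and $\|x_k-x_*\|=O(k^{-\gamma})$ for some $\gamma>0$. If $H$ is coercive, this holds for every $\gamma$.*

*(c) Let $U$ be a neighborhood of a local minimizer $x_*$. For $x_0$ sufficiently close to $x_*$, the iterates converge to a local minimizer in $U$ with value $J_*$.*

**Proof.** *Descent.* Let $x_k$ range over a bounded set, and drop the index. After step 2 we have $\|z\|^2+\|Az\|^2\le\mu\langle Az,z\rangle$, and hence $\|t\|\le\|Az\|\le\mu\|z\|$. Also $\|n\|+\|z-r\|\lesssim\|C\|$. Thus, whatever $A$ was before step 2,

$$\|d\|\lesssim\mu\chi\lesssim\chi^{1/2},\qquad \|d\|^2+\chi^2\lesssim\mu\Delta,\qquad \bar\rho=1+\|\lambda\|+O(\mu\chi).\tag8$$

Since $\rho\ge\bar\rho$ after step 3,

$$\langle\nabla J,d\rangle=\langle\lambda,C\rangle+\langle r-z,t\rangle-\langle Az,z\rangle\le\rho\|C\|-\Delta.\tag9$$

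From $C'd=-C$ and $C'q=-Q(d,d)$ we get, for $0\le\tau\le1$,

$$C(x+\tau d+\tau^2q)=(1-\tau)C+O(\tau^3\|d\|^3).\tag{10}$$

Therefore $\phi_\rho(x+\tau d+\tau^2q)\le\phi_\rho(x)-\tau\Delta+O(\tau^2\mu\Delta)$, uniformly for bounded $\rho$. Step 4 thus terminates with $\tau_k\gtrsim1/\mu_k$. Using (8) and $\|x_{k+1}-x_k\|\lesssim\tau_k\|d_k\|$, we obtain

$$\phi_\rho(x_k)-\phi_\rho(x_{k+1})\gtrsim\frac{\chi_k}{\mu_k}\Big(\frac{\chi_k}{\mu_k}+\|x_{k+1}-x_k\|\Big)\tag{11}$$

in every iteration without restart.

*Proof of (a).* At the end of each iteration, $\rho\ge2$ and

$$J_{k+1}+\rho\|C_{k+1}\|\le J_0+\rho\|C_0\|.\tag{12}$$

So $\{C_k\}$ is bounded, and a restart can occur only when $\rho$ changes. By (A3) and (8), there is $\hat\rho\ge1$ such that $\bar\rho_k\le\hat\rho$ whenever $x_k$ lies in $\mathcal B=\{J\le M+1,\ \|C\|\le M+1\}$. Take $\epsilon=1/(2\hat\rho)$. If $x_0,\dots,x_k\in\mathcal B$, then $\rho\le2\hat\rho$, and (12) gives $x_{k+1}\in\mathcal B$.

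*A gradient inequality.* Let $x_*$ be a KKT point. The map $x\mapsto(P_*(x-x_*),C(x))$ is an analytic diffeomorphism near $x_*$. Let $\Psi(h)$ be the preimage of $(h,0)\in T\times Y$. The feasible point $\bar x=\Psi(P_*(x-x_*))$ satisfies $\|x-\bar x\|\lesssim\|C(x)\|$. The function $\hat J=J\circ\Psi$ has gradient $\Psi'(h)^*r(\Psi(h))$, and its Hessian at $0$ is $H$.

We use the Łojasiewicz–Simon inequality [8, Thm. 1]: if an analytic function $\hat J$ on a Hilbert space has a critical point at $0$ with Hessian Fredholm of index zero, then

$$|\hat J(h)-\hat J(0)|^\theta\lesssim\|\nabla\hat J(h)\|$$

near $0$ for some $\theta\in[\frac12,1)$. It applies by (A5). If $H$ is coercive, Taylor's formula gives $\theta=\frac12$.

Put $\delta_k=\phi_\rho(x_k)-J_*$. For $x_k$ near $x_*$, comparison with $\bar x_k$ yields $|\delta_k|^\theta\lesssim\|r_k\|+\|C_k\|^{1/2}\lesssim\chi_k$. Hence, for any fixed $\vartheta\in(\theta,1)$,

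$$|\delta_k|^\vartheta\lesssim\chi_k/\mu_k.\tag{13}$$

Suppose also that there is no restart and that $\delta_{k+1}\ge0$ for the same $\rho$. Then (11), (13) and the concavity of $\delta\mapsto\delta^{1-\vartheta}$ give

$$\|x_{k+1}-x_k\|\lesssim\delta_k^{1-\vartheta}-\delta_{k+1}^{1-\vartheta},\qquad \delta_k^{2\vartheta}\lesssim\delta_k-\delta_{k+1}.\tag{14}$$

This includes the case $\delta_k=0$, in which there is no decrease and so $x_{k+1}=x_k$. We now use the trapping argument of [1].

*Proof of (b).* The numbers $\bar\rho_k$ are bounded, and each change at least doubles $\rho$. So $\rho$ is eventually constant and restarts cease. By (11), $\chi_k\to0$. By (A4), a subsequence converges to a KKT point $x_*$, and then $\delta_k\downarrow0$.

Sum the first inequality in (14) from a late index of this subsequence. By induction the iterates remain near $x_*$ and their path has finite length. Thus $x_k\to x_*$ and $\|x_k-x_*\|\lesssim\delta_k^{1-\vartheta}$. The second inequality gives $\delta_k=O(k^{-1/(2\vartheta-1)})$. We may take $\gamma=(1-\vartheta)/(2\vartheta-1)$, which is arbitrarily large if $\theta=\frac12$.

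*Proof of (c).* By (8), on a small ball $B\subset U$ about $x_*$ the number $\bar\rho_k$ is within $\frac14$ of $1+\|\lambda_*\|$. Hence $\rho=2\bar\rho_0$ does not change while the iterates stay in $B$. Since $\nabla_xL(x_*,\lambda_*)=0$,

$$J(x)-J(\bar x)=-\langle\lambda_*,C(x)\rangle+o(\|C(x)\|)\qquad(x\to x_*).$$

After shrinking $B$ we therefore have $\phi_\rho(x)\ge J(\bar x)\ge J_*$ on $B$. By (8), a step from a sufficiently small concentric ball $B'$ ends in $B$, so (14) holds for $x_k\in B'$. If $x_0$ is close enough to $x_*$, summation of (14) keeps all iterates in $B'$. They converge by (b). The limit is feasible and has value $J_*$ by (13), so it is a local minimizer. □

For the rate we need a fact about successive compressions of an operator. Determinant potentials are a familiar tool for BFGS [5], [22]. The one used here depends on a threshold $\eta$ and is applied to two consecutive directions.

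**Lemma 2.2** *Let $\|p_k\|\in\{0,1\}$, $E_k=I-p_k\otimes p_k$ and $K_{k+1}=E_kK_kE_k$ for $k\ge l$, where $K_l$ is self-adjoint of finite rank. Then $K_kp_k\to0$. For each $\eta>0$,*

$$|\langle K_kp_k,p_{k+1}\rangle|\le\tfrac14(\|K_kp_k\|+\eta)\tag{15}$$

*for all but at most $288\log\det(I+\eta^{-2}K_l^2)$ indices $k\ge l$.*

**Proof.** Set $\Phi_k=\log\det(I+\eta^{-2}K_k^2)$ and

$$p_k''=K_k^2(\eta^2+K_k^2)^{-1}p_k,\qquad p_k'=p_k-p_k'',\qquad a_k=\langle p_k'',p_k\rangle\in[0,1).$$

The singular values of $E_kK_kE_k$ do not exceed those of $E_kK_k$, and $K_kE_kK_k=K_k^2-K_kp_k\otimes K_kp_k$. The rank-one determinant formula gives

$$\Phi_{k+1}\le\log\det(I+\eta^{-2}K_kE_kK_k)=\Phi_k+\log(1-a_k).$$

So $\sum a_k\le\Phi_l$, and $\|K_kp_k\|^2\le(\eta^2+\|K_l\|^2)a_k\to0$.

The spectral theorem gives $\|p_k'\|\le1$, $\|K_kp_k'\|\le\eta\sqrt{a_k}$ and $\|p_k''\|\le\sqrt{a_k}$. Moreover, $\|K_k-K_{k+1}\|\le2\|K_kp_k\|$. Apart from at most $288\Phi_l$ indices we have $a_k,a_{k+1}\le1/144$. For such $k$, the four terms of

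$$\langle K_kp_k,p_{k+1}\rangle=\langle K_kp_k,p_{k+1}''\rangle+\langle K_kp_k',p_{k+1}'\rangle+\langle p_k'',K_{k+1}p_{k+1}'\rangle+\langle p_k'',(K_k-K_{k+1})p_{k+1}'\rangle$$

are bounded by $\|K_kp_k\|/12$, $\eta/12$, $\eta/144$ and $\|K_kp_k\|/6$. □

**Theorem 2.3** *Let (A1)–(A5) hold, and let the iterates converge to a KKT point $x_*$ with coercive $H$. Put $e_k=\|x_k-x_*\|$. Then there are only finitely many resets, $\tau_k=1$ for large $k$, and $e_{k+1}=o(e_k)$. For some $c$ and all $k\ge1$,*

$$e_k\le(c/k)^{\beta k}.$$

**Proof.** We consider only large $k$, so that $\rho$ is constant. We may assume $\chi_k,e_k>0$, since otherwise the iteration is stationary. The first two parts use bounded deterioration [3] and compactness of the initial error, as in [10].

*Bounds for $A_k$.* By (8), $\varepsilon_k:=e_k+\|d_k\|\lesssim e_k^{1/4}$. This is summable by Theorem 2.1(b). Extend $H$ by the identity on $T^\perp$ and set

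$$s_k=H^{1/2}P_*t_k,\qquad p_k=s_k/\|s_k\|,\qquad E_k=I-p_k\otimes p_k,\qquad G_k=H^{1/2}A_kH^{1/2},$$

with $p_k=0$ if $t_k=0$. Since $t_k=P_kt_k$ and $P_k=P_*+O(e_k)$, Taylor's formula shows that $H^{1/2}t_k$ and $H^{-1/2}y_k$ both equal $s_k+O(\varepsilon_k\|s_k\|)$. So the update is performed whenever $t_k\ne0$, and apart from resets

$$G_{k+1}=\Pi_kG_k\Pi_k^*+\Sigma_k,\qquad \Pi_k=E_k+O(\varepsilon_k),\qquad 0\le\Sigma_k=p_k\otimes p_k+O(\varepsilon_k).$$

We have $\Pi_k\Pi_k^*+\Sigma_k=I+O(\varepsilon_k)$. Hence bounds $m\le G_k\le M$ with $0<m\le1\le M$ imply $m(1-c\varepsilon_k)\le G_{k+1}\le M(1+c\varepsilon_k)$. A reset produces $G_k=H$. By summability, the $A_k$ are uniformly bounded and uniformly coercive. Because $\mu_k\to\infty$, resets cease. Also $\varepsilon_k\lesssim e_k$.

Let $F_k=P_*(I-G_k)|_T$. Then $(I-F_k)^{-1}$ is uniformly bounded and, since $p_k\in T$,

$$F_{k+1}=E_kF_kE_k+O(e_k).\tag{16}$$

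*Finite rank approximation.* Given $\eta\in(0,\frac12)$, choose $l$ so that $e_k\le\eta$ for $k\ge l$ and the norms of the remainders in (16), for $k\ge l$, sum to at most $\eta$. The operator $F_l$ differs from $(I-H)|_T$ by rank at most $2l$, so it is compact. Let $K_l$ be its spectral part for the eigenvalues of modulus greater than $\eta$, and define $K_k$ as in Lemma 2.2. Then

$$\|F_k-K_k\|\le2\eta\qquad(k\ge l).\tag{17}$$

Since $\eta$ is arbitrary, the lemma gives $F_kp_k\to0$.

*Unit steps.* Put $\zeta_k=H^{1/2}P_*(x_k-x_*)$. Taylor expansion, with $P_*(C_*')^*=0$, gives

$$x_k+n_k-x_*=H^{-1/2}\zeta_k+O(e_k^2),\quad z_k=H^{1/2}\zeta_k+O(e_k^2),\quad s_k=-(I-F_k)\zeta_k+O(e_k^2).\tag{18}$$

In particular $e_k\lesssim\|z_k\|+\|C_k\|$, and so $e_k^2\lesssim\Delta_k$. Furthermore,

$$H^{1/2}(x_k+d_k+q_k-x_*)=\zeta_k+s_k+O(e_k^2)=-(I-F_k)^{-1}F_ks_k+O(e_k^2)=o(e_k).\tag{19}$$

It follows that $\langle A_kz_k,z_k\rangle=-\langle z_k,t_k\rangle=\|s_k\|^2+o(e_k^2)$, and therefore

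$$\langle\nabla_{xx}L(x_k,\lambda_k)d_k,d_k\rangle=\|s_k\|^2+O(e_k\|C_k\|+e_k^3)\le\Delta_k+o(\Delta_k).$$

Expand $L(\cdot,\lambda_k)$ at $x_k$, and use $\langle r_k,q_k\rangle=0$, (9) and (10). This gives

$$\begin{aligned}\phi_\rho(x_k+d_k+q_k)&=J_k+\langle\nabla J_k,d_k\rangle+\tfrac12\langle\nabla_{xx}L(x_k,\lambda_k)d_k,d_k\rangle+O(e_k^3)\\&\le\phi_\rho(x_k)-\tfrac12\Delta_k+o(\Delta_k).\end{aligned}$$

Thus $\tau_k=1$ eventually, and (19) yields $e_{k+1}\lesssim\|F_ks_k\|+e_k^2=o(e_k)$.

*The rate.* By (18) and (19), $s_{k+1}=(I-F_{k+1})(I-F_k)^{-1}F_ks_k+O(e_k^2)$. By (16), $\|F_{k+1}-F_k\|\le2\|F_kp_k\|+O(e_k)\to0$. So there are $c_1$ and $k_1$, independent of $\eta$, with

$$\|s_{k+1}-F_ks_k\|\le\tfrac16\|F_ks_k\|+c_1e_k^2\qquad(k\ge k_1).$$

Convergence is now known to be at least linear, so we can choose $l$ with $k_1\le l\lesssim\log(1/\eta)$.

Let $k\ge l$ satisfy (15). If $\|F_ks_k\|\le6c_1e_k^2$, then $e_{k+1}\lesssim\eta e_k$. Otherwise $\|s_{k+1}-F_ks_k\|\le\frac13\|F_ks_k\|$, and (15), (17) give

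$$\tfrac12\|F_kp_k\|\le\langle F_kp_k,p_{k+1}\rangle\le2\eta+\tfrac14(\|F_kp_k\|+3\eta).$$

Then $\|F_kp_k\|\le11\eta$, and again $e_{k+1}\lesssim\eta e_k$. The constants do not depend on $\eta$.

The first $2l$ singular values of $F_l$ are uniformly bounded, and the $(2l+i)$th is $O(i^{-\beta})$ by (A5). Consequently

$$\log\det(I+\eta^{-2}K_l^2)\lesssim l\log(1/\eta)+\sum_{i\le c\eta^{-1/\beta}}\log(1+c\eta^{-2}i^{-2\beta})\lesssim\eta^{-1/\beta}.$$

So for a fixed $c_2$ and every $\eta\in(0,\frac12)$, at most $O(\eta^{-1/\beta})$ of the quotients $e_{k+1}/e_k$, $k\ge k_1$, exceed $c_2\eta$. The $i$th largest quotient is therefore $O(i^{-\beta})$. Multiplying the quotients gives $e_{k_1+i}\le c^i(i!)^{-\beta}e_{k_1}$, which implies the assertion. □

## 3 Formulation and Properties of the Optimal Control Problem

### 3.1 Weak Formulation and A Priori Bounds

Spaces of vector fields are written like their scalar counterparts. Let $H_0^1(\Gamma_c)$ be the closure in $H^1(\Gamma)$ of the Lipschitz fields with compact support in $\Gamma_c$, and let $G$ be its subspace of fields with zero flux. Set

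$$V=\{v\in H^1_0(\Omega):\operatorname{div}v=0\},\qquad X=\{x\in H^1(\Omega):\operatorname{div}x=0,\ x|_\Gamma\in G\},$$

$$\|x\|_X^2=\|x\|_{H^1(\Omega)}^2+\alpha\|x|_\Gamma\|_{H^1(\Gamma)}^2.$$

Let $S$ be a bounded linear operator that extends the zero-flux fields in $H^{1/2}(\Gamma)$ to divergence free fields in $H^1(\Omega)$; see [9]. Then $X=V\oplus SG$. A point $x\in X$ represents the velocity $u=S\mathbf b+x$ and the control $g=x|_\Gamma$. As in [12], the linear constraints are thereby built into the space.

Let $a(u,v)=\int_\Omega\nabla u:\nabla v$ and $b(u;w,v)=\int_\Omega((u\cdot\nabla)w)\cdot v$. We take $Y=V$ with inner product $a$, let $J(x)$ be the objective (1), and define

$$\langle C(x),v\rangle=\nu a(u,v)+b(u;u,v)-\langle f,v\rangle\qquad(v\in V).$$

Then (A1) holds, and

$$\langle C'(x)w,v\rangle=\nu a(w,v)+b(w;u,v)+b(u;w,v).$$

For divergence free $u,w\in H^1(\Omega)$ and $v\in V$,

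$$b(u;w,v)=-b(u;v,w),\qquad |b(u;w,v)|\le\|u\|_{L^4}\|w\|_{L^4}\|\nabla v\|_{L^2}.\tag{20}$$

The imbedding $H^1\subset L^4$ is compact, so $C'(x)|_V$ is a compact perturbation of $\nu I$.

**Lemma 3.1** *The sets $\{x:\|g\|_{H^1(\Gamma)}\le M,\ \|C(x)\|\le M\}$ are bounded. In particular, (A3) holds.*

**Proof.** Hopf's lemma [9, Lemma IV.2.3] states that if $h\in H^{1/2}(\Gamma)$ has zero flux through each component and $\varepsilon>0$, then $h$ has a divergence free extension $u_0\in H^1(\Omega)$ with $|b(v;u_0,v)|\le\varepsilon a(v,v)$ on $V$.

By (4) this applies to the traces $h=\mathbf b+g$, which form a precompact subset of $H^{1/2}(\Gamma)$. Apply it with $\varepsilon=\nu/4$ at the points $h_i$ of a sufficiently fine finite net, and add $S(h-h_i)$ to the extension of the nearest $h_i$. We obtain uniformly bounded extensions $u_0$ with $|b(v;u_0,v)|\le\frac\nu2a(v,v)$. For $v=u-u_0\in V$,

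$$\langle C(x),v\rangle=\nu a(u_0+v,v)+b(u_0+v;u_0,v)-\langle f,v\rangle\ge\tfrac\nu2\|v\|_Y^2-c\|v\|_Y.$$

Hence $v$ is bounded, and so is $x$. □

### 3.2 Unique Continuation

Let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices, and let $\mathcal D=\sum\sigma_i\partial_i$ act on $2\times2$ matrix fields on $\mathbb R^3$. Matrices carry the Frobenius norm, and the space variable is $\xi=(\xi_1,\xi')$. Carleman inequalities of the following type, and their connection with Hermite functions, go back to Jerison [15]. We prove the two cases that we need.

**Lemma 3.2** *Let $\mathcal S=\{|\xi_1|<1\}$ and $W=e^{\tau\xi_1^2/2}$. Uniformly in $\tau\ge1$ and $\psi\in C_c^\infty(\mathcal S)$,*

$$\|W\psi\|_{L^4}\lesssim\|W\mathcal D\psi\|_{L^2},\qquad \|W\psi\|_{L^2}\lesssim\|W\mathcal D\psi\|_{L^{4/3}}.\tag{21}$$

**Proof.** Put $\Lambda=\sigma_1W\mathcal DW^{-1}=\partial_1+B-\tau\xi_1$, where $B=\sigma_1(\sigma_2\partial_2+\sigma_3\partial_3)$. Under the Fourier transform $\xi'\to\omega$, $B$ becomes a Hermitian matrix with eigenvalues $m=\pm|\omega|$. After unitary diagonalization, $\Lambda$ becomes $\partial_1+m-\tau\xi_1$. Integration by parts gives

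$$\|\Lambda\varphi\|_{L^2}^2=\|\partial_1\varphi\|_{L^2}^2+\int_{\mathbb R}\mathcal E(\xi_1)\,d\xi_1,\qquad \mathcal E=\|(B-\tau\xi_1)\varphi\|^2_{L^2(\mathbb R^2)}+\tau\|\varphi\|_{L^2(\mathbb R^2)}^2,$$

whenever the right side is finite. We claim that all such $\varphi$ satisfy

$$\|\varphi\|_{L^4(\mathcal S)}\lesssim\|\Lambda\varphi\|_{L^2(\mathbb R^3)}.\tag{22}$$

Let $\|\Lambda\varphi\|_{L^2}\le1$. The frequency ranges $|\omega|>2\tau$ and $|\omega|\le2\tau$ can be treated separately. In the first, $|m-\tau\xi_1|\ge|\omega|/2$ on $\mathcal S$. So $\varphi$ is bounded in $H^1(\mathcal S)$, and hence in $L^4(\mathcal S)$. In the second, the Cauchy–Schwarz inequality gives

$$\|\varphi(\xi_1,\cdot)\|_{L^\infty}^2\lesssim\mathcal E(\xi_1)\int_{|\omega|\le2\tau}\frac{d\omega}{\tau+(|\omega|-\tau|\xi_1|)^2}\lesssim\tau^{1/2}\mathcal E(\xi_1),$$

$$\|\varphi(\xi_1,\cdot)\|_{L^2}^2\le2\|\varphi\|_{L^2}\|\partial_1\varphi\|_{L^2}\le2\tau^{-1/2}.$$

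Multiplying these bounds and integrating in $\xi_1$ proves (22). The first inequality in (21) follows.

For the second, expand each Fourier fibre of $\varphi_0=W\psi$ as $\sum c_nh_n$, where the $h_n$ are the normalized Hermite eigenfunctions of $-\partial_1^2+(m-\tau\xi_1)^2$. With suitable signs, $\Lambda h_n=\sqrt{2\tau(n+1)}\,h_{n+1}$. Define $\varphi$ fibrewise by $\sum c_n(2\tau(n+1))^{-1/2}h_{n+1}$. Then $\Lambda^*\varphi=\varphi_0$ and $\|\Lambda\varphi\|_{L^2}^2\le2\|\varphi_0\|_{L^2}^2$. Since $\Lambda\varphi_0$ is supported in $\mathcal S$, (22) gives

$$\|\varphi_0\|_{L^2}^2=\langle\Lambda\varphi_0,\varphi\rangle\lesssim\|\Lambda\varphi_0\|_{L^{4/3}}\|\varphi_0\|_{L^2}.\qquad\square$$

**Theorem 3.3** *Let $\mathcal O\subset\mathbb R^N$, $N=2,3$, be open and connected. Let $v\in H^1_{loc}(\mathcal O)$ and $\pi\in L^2_{loc}(\mathcal O)$ be real, with $\operatorname{div}v=0$. Suppose that $-\Delta v+\nabla\pi$ is a function satisfying*

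$$|-\Delta v+\nabla\pi|\le a_1|\operatorname{curl}v|+a_0|v|,\qquad a_1\in L^4_{loc},\quad a_0\in L^2_{loc}.$$

*If $v$ vanishes on a nonempty open set, then $v=0$.*

**Proof.** A planar field can be viewed as a field on $\mathcal O\times\mathbb R$, so let $N=3$. Suppose $v\ne0$. Then $v$ vanishes on some ball with closure in $\mathcal O$ whose boundary contains a point of $\operatorname{supp}v$. We may take the unit ball and the point $(1,0,0)$, and normalize $\pi=0$ on the ball.

Define $\psi_1=\sigma\cdot v$ and $\psi_2=i\sigma\cdot\operatorname{curl}v-\pi I$. The identity $\mathcal D(\sigma\cdot v)=(\operatorname{div}v)I+i\sigma\cdot\operatorname{curl}v$ gives

$$\mathcal D\psi_1=i\sigma\cdot\operatorname{curl}v,\qquad \mathcal D\psi_2=-\sigma\cdot(-\Delta v+\nabla\pi).$$

Since $|\psi_2|^2=2|\operatorname{curl}v|^2+2\pi^2$, we have $\psi_1\in L^4_{loc}$, $\psi_2\in L^2_{loc}$ and

$$|\mathcal D\psi_1|\lesssim|\psi_2|,\qquad|\mathcal D\psi_2|\lesssim a_1|\psi_2|+a_0|\psi_1|.\tag{23}$$

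The Kelvin transform $\mathcal K\psi(\xi)=|\xi|^{-3}(\sigma\cdot\xi)\psi(\xi/|\xi|^2)$ satisfies $\mathcal D\mathcal K\psi=-|\xi|^{-2}\mathcal K\mathcal D\psi$. This follows from the chain rule, the anticommutation relations and $\mathcal D(|\xi|^{-3}\sigma\cdot\xi)=0$. Apply $\mathcal K$ to both fields and translate. We obtain (23) near $\xi^0=(\frac12,0,0)$, with coefficients in the same classes. The supports of the new fields meet $\{\xi_1\ge\frac12\}$ at most in $\xi^0$, and $\xi^0\in\operatorname{supp}\psi_1$.

Let $\zeta$ be a smooth cutoff, equal to one near $\xi^0$ and supported in a small ball $B_0\subset\{0<\xi_1<1\}$. On the supports of $|\nabla\zeta|\psi_i$ we have $\xi_1\le\theta$ for some $\theta\in(0,\frac12)$. By mollification, the inequalities (21) apply to $\zeta\psi_1$ and $\zeta\psi_2$, respectively. With Hölder's inequality they give

$$\|W\zeta\psi_1\|_{L^4}\le c\|W\zeta\psi_2\|_{L^2}+c'e^{\tau\theta^2/2},$$

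$$\|W\zeta\psi_2\|_{L^2}\le c\|a_1\|_{L^4(B_0)}\|W\zeta\psi_2\|_{L^2}+c\|a_0\|_{L^2(B_0)}\|W\zeta\psi_1\|_{L^4}+c'e^{\tau\theta^2/2}.$$

Both constants are independent of $\tau$, and $c$ is independent of the radius of $B_0$. For a small radius, absorption gives $\|W\zeta\psi_1\|_{L^4}\lesssim e^{\tau\theta^2/2}$. Letting $\tau\to\infty$ shows that $\psi_1=0$ near $\xi^0$, a contradiction. □

The convection term is brought into the form required by Theorem 3.3 through

$$(u\cdot\nabla)v=\operatorname{curl}v\times u-(\nabla u)^\top v+\nabla(u\cdot v),\qquad ((\nabla u)^\top v)_i=v\cdot\partial_iu.\tag{24}$$

For $u\in H^1$, the coefficients $|u|\in L^4$ and $|\nabla u|\in L^2$ are admissible.

### 3.3 Adjoints and Solvability of the Linearized Constraints

**Theorem 3.4** *For every $\nu>0$ and every $x\in X$, feasible or not, $C'(x)$ is onto. Moreover, (A2) holds.*

**Proof.** The range of $C'(x)$ contains that of the Fredholm operator $C'(x)|_V$, so it is closed. Let $\lambda\in V$ be orthogonal to it.

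Choose a ball $B$ centered on $\Gamma_c$ with $B\cap\Gamma\subset\Gamma_c$, and set $\mathcal O=\Omega\cup B$. Let $w\in C_c^\infty(\mathcal O)$ be divergence free. Its trace on $\Gamma$ is Lipschitz, has compact support in $\Gamma_c$ and has zero flux. So $w|_\Omega\in X$. Using (20), (24) and $u\cdot\lambda\in W_0^{1,1}(\Omega)$, we find

$$0=\langle C'(x)w,\lambda\rangle=\nu a(w,\lambda)+\int_\Omega\big(2(\nabla u)^\top\lambda-\operatorname{curl}\lambda\times u\big)\cdot w.$$

Extend $\lambda$ and the coefficients $u$, $\nabla u$ by zero. Then $\lambda\in H^1(\mathcal O)$ is divergence free, and de Rham's theorem provides $\pi\in L^2_{loc}(\mathcal O)$ with

$$-\nu\Delta\lambda+\nabla\pi=\operatorname{curl}\lambda\times u-2(\nabla u)^\top\lambda\qquad\text{in }\mathcal O.$$

Since $\lambda=0$ on $B\setminus\overline\Omega$, Theorem 3.3 gives $\lambda=0$. Thus $C'(x)$ is onto.

Any bounded sequence in $X$ has a subsequence with $x_k\rightharpoonup x$ and $u_k\to u$ in $L^4$. By (20), $C'(x_k)\to C'(x)$ in operator norm. Since $C'(x)$ is onto, $R(x_k)\to R(x)$. So $R$ is bounded on bounded sets. □

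### 3.4 Optimality Conditions

**Lemma 3.5** *Assumptions (A4) and (A5) hold, with $\beta=1/(N-1)$.*

**Proof.** Take a sequence as in (A4) and a subsequence with $x_k\rightharpoonup x$. Then $u_k\to u$ in $L^4$, $g_k\to g$ in $H^{1/2}(\Gamma)$, and $C(x)=0$. Testing $C(x_k)-C(x)$ with $x_k-x-S(g_k-g)\in V$ and using (20) shows that $x_k\to x$ in $H^1(\Omega)$. The $\lambda_k$ are bounded by Theorem 3.4, so

$$\alpha\langle g_k,g_k-g\rangle_{H^1(\Gamma)}=\langle r_k,x_k-x\rangle_X+O(\|x_k-x\|_{H^1(\Omega)})\to0.$$

Hence $g_k\to g$ in $H^1(\Gamma)$. This proves (A4).

At a KKT point, every $w\in T$ satisfies

$$|\langle(H-I)w,w\rangle_X|=\big|j''(u_*)[w,w]+2b(w;w,\lambda_*)-\|w\|_{H^1(\Omega)}^2\big|\lesssim\|w\|_{H^1(\Omega)}^2.$$

Write $w=v+Sh$ with $v\in V$ and $h\in G$. Then $C_*'v=-C_*'Sh$. If $v$ is orthogonal to the finite dimensional kernel of $C_*'|_V$, it follows that

$$\|w\|_{H^1(\Omega)}^2\lesssim\|h\|_{H^{1/2}(\Gamma)}^2\lesssim\|h\|_{L^2(\Gamma)}\|h\|_{H^1(\Gamma)}.$$

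Cover $\Gamma$ by finitely many bi-Lipschitz images of cubes, and divide each cube into $n^{N-1}$ equal cells. If $h$ has mean zero on every cell, Poincaré's inequality gives $\|h\|_{L^2(\Gamma)}\lesssim n^{-1}\|h\|_{H^1(\Gamma)}$.

Thus the quadratic form of $H-I$ is $O(n^{-1})\|w\|_X^2$ on a closed subspace of codimension $O(n^{N-1})$. So $H-I$ is within $O(n^{-1})$ of an operator of rank $O(n^{N-1})$, which proves (A5). □

The next lemma uses the transversality method that Saut and Temam [23] applied to the state equation.

**Lemma 3.6** *Let $j(u)=\frac12\|u-u_d\|_{L^2(D)}^2$, with $D\subset\Omega$ open and nonempty. For $u_d$ in a residual subset of $L^2(D)$, $H$ is invertible at every KKT point.*

**Proof.** Consider a zero of the smooth map $\mathcal F(x,\lambda,u_d)=(\nabla_xL,C(x))$. The derivative $\mathcal F_{(x,\lambda)}$ is self-adjoint. Since $C'(x)|_{T^\perp}$ is invertible, block elimination and (A5) show that it is Fredholm of index zero, with kernel isomorphic to $\ker H$.

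Let $(w,\eta)$ be orthogonal to the range of the full derivative. Then $C'(x)w=0$, $\nabla_{xx}L\,w+C'(x)^*\eta=0$, and $w=0$ on $D$. Apply (24) to the first equation and absorb $u\cdot w$ into the pressure. Theorem 3.3 gives $w=0$, and then Theorem 3.4 gives $\eta=0$.

So $\mathcal F^{-1}(0)$ is a smooth separable manifold, and its projection onto $u_d$ is a Fredholm map of index zero. By the Sard–Smale theorem [24], the regular values of such a map form a residual set. For these values $\mathcal F_{(x,\lambda)}$ is invertible at every zero. □

## 4 Application of the SQP Method

We apply Algorithm 2.1 in the spaces of §3.1. Convergence in $X$ means convergence of the velocities in $H^1(\Omega)$ and of the controls in $H^1(\Gamma)$.

**Theorem 4.1** *Let $\nu,\alpha>0$ be arbitrary, let (4) hold, and let $j\ge0$ be a continuous polynomial on $H^1(\Omega)$. Algorithm 2.1 for (1)–(3) is well defined for every $x_0\in X$, and it has the following properties.*

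*(i) For each $M>0$ there is $\epsilon>0$ such that, if $J(x_0)\le M$ and $\|C(x_0)\|\le\epsilon$, the iterates converge in $X$ to a KKT point $x_*$, with $\|x_k-x_*\|_X=O(k^{-\gamma})$ for some $\gamma>0$. This covers every feasible $x_0$. For any other $x_0$ the same conclusion holds unless the controls $g_k$ are unbounded in $H^1(\Gamma)$.*

*(ii) If $x_0$ is sufficiently close to a local minimizer, the iterates converge to a local minimizer with the same value. If the given minimizer is strict, they converge to it.*

*(iii) If the iterates converge to a point $x_*$ that satisfies the second order sufficient condition, then eventually all steps are full steps, and*

$$\|x_{k+1}-x_*\|_X=o(\|x_k-x_*\|_X),\qquad \|x_k-x_*\|_X\le(c/k)^{k/(N-1)}\quad(k\ge1).$$

*The constants $\gamma$ and $c$ may depend on the data and on $x_0$.*

**Proof.** Lemma 3.1, Theorem 3.4 and Lemma 3.5 establish (A2)–(A5), so Theorems 2.1 and 2.3 apply. For the last sentence of (i), recall that $\{C_k\}$ is always bounded. If $\{g_k\}$ is bounded too, then $\{x_k\}$ is bounded by Lemma 3.1. □

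Parts (ii) and (iii) give local superlinear convergence without (5), for every $\alpha>0$, and without information about the reduced Hessian.

The limit in (i) may be a saddle point. Negative curvature at the limit can be excluded, at least in principle, as follows. Fix a sequence $\{v_k\}$ that is dense in the unit ball of $X$, and append this step to Algorithm 2.1.

6. Set $h=P_kv_k$ and $x'=x_k+h-R_kQ(h,h)$. Replace $x_{k+1}$ by $x'$ if
$$\langle\nabla_{xx}L(x_k,\lambda_k)h,h\rangle<0\quad\text{and}\quad\phi_\rho(x')<\phi_\rho(x_{k+1})-\chi_k\|x'-x_k\|.$$

**Corollary 4.2** *Let $\nu,\alpha>0$, let (4) hold, and let $j$ and the residual set of targets $u_d$ be as in Lemma 3.6. For every such target and every $x_0$ satisfying the two bounds in Theorem 4.1(i), the method with step 6 converges to a strict local minimizer, at the rates of Theorem 4.1(iii).*

**Proof.** Step 6 preserves (11) and (12), and it changes the iterate only if the merit function strictly decreases. The proofs of Theorem 2.1(a) and (b) therefore still apply. So $x_k$ converges to a KKT point $x_*$, $\rho$ is eventually constant, and $\phi_\rho(x_k)\downarrow J_*$.

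Suppose $\langle Hh,h\rangle<0$ for some $h\in T$. After scaling $h$ down, we have $\|h\|<1$ and

$$\phi_\rho(x_*+h-R_*Q(h,h))=J_*+\tfrac12\langle Hh,h\rangle+O(\|h\|^3)<J_*.$$

Along a subsequence with $v_k\to h$, both tests in step 6 are eventually passed. This gives $\phi_\rho(x_{k+1})<J_*$, a contradiction.

Hence $H\ge0$, and $H$ is coercive by Lemma 3.6. The first test in step 6 then fails for all large $k$, so the proof of Theorem 2.3 applies. □

One iteration of Algorithm 2.1 solves six linear systems, for $(r_k,\lambda_k)$, $n_k$, $z_k$, $t_k$, $q_k$ and $y_k$. All have the same operator

$$\begin{pmatrix}I&C'(x_k)^*\\C'(x_k)&0\end{pmatrix}.$$

It couples the linearized state equation and the adjoint equation, which are solved separately in [12]. In return it is invertible at every iterate, by Theorem 3.4. Evaluating $\|C\|$ at a trial point costs one Stokes solve. No nonlinear equation is solved during the iteration.

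## 5 Conclusions

For nonnegative polynomial objectives with an $H^1$ control cost, and under the flux condition (4), a safeguarded reduced SQP–BFGS method converges at every viscosity from every sufficiently nearly feasible point. Control on an open part of the boundary makes all points regular, and this replaces the smallness condition of [12]. At limits satisfying the second order sufficient condition the safeguards become inactive, and the convergence is one-step q–superlinear with a quantified rate.

Two questions remain open. We do not know whether the controls can actually become unbounded when the starting point is far from feasible. Also, $\epsilon$ and $c$ come from compactness arguments, so their dependence on $\nu$ is not determined.
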